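# On the Best Asymptotic Rate of Unseparated Methods for Separable Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Yuan showed that an iteration which keeps the linear variables of a separable least squares problem can match the asymptotic rate of variable projection. We determine, up to absolute constants, how much faster such an iteration can be. We consider all smooth stationary iterations that use only values and first derivatives at the current point. The worst case is taken over problems with given first-order data at a solution (nonzero residual, Jacobian of full rank) and a given bound $\rho<1$ on the Gauss-Newton convergence factor. These determine explicit numbers $\kappa_1\ge\dots\ge\kappa_n\ge1$. If $r$ is the worst-case convergence factor, then $K=(1+r)/(1-r)$ measures the number of iterations. Every symmetric Hessian approximation has $K\ge\kappa_1$. We prove that the best $K$ lies between $P/5$ and $4P$, where $P=\max_j\sqrt{\kappa_j\kappa_{n+1-j}}$. The same bounds hold for the best fixed, possibly nonsymmetric, preconditioner of any interval of positive definite matrices. We also prove that an iteration which never increases the objective has $K\ge(\kappa_1-1)/2$. This is sharp to within an additive $1/2$ if $\kappa_1\ge4$ and at least half of the variables are linear.

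*Mathematics subject classification:* 65K05, 65H10, 65F10.

*Key words:* Separable nonlinear least squares problem, Variable projection method, Asymptotic convergence rate, Lower bound, Nonsymmetric preconditioner, Descent method.

## 1. Introduction

Fitting data by a linear combination of functions that contain unknown parameters leads to the problem

$$\min_{a\in\mathbb R^p,\ b\in\mathbb R^q}\psi(a,b)=\tfrac12\|\varphi(a,b)\|^2,\qquad \varphi(a,b)=y(b)-\Phi(b)a. \tag{1.1}$$

Here $y:\mathbb R^q\to\mathbb R^m$ and $\Phi:\mathbb R^q\to\mathbb R^{m\times p}$ are twice continuously differentiable. We write $x=(a,b)$ and $n=p+q$. Norms are Euclidean or spectral, and $\operatorname{spr}$ is the spectral radius. The *convergence factor* of an iteration at a fixed point is the spectral radius of its Jacobian there.

Golub and Pereyra [4] eliminated $a$ and applied the Gauss-Newton method to the remaining problem in $b$. This is the variable projection method, and Kaufman [5] gave a cheaper version of it. Ruhe and Wedin [12] compared the convergence factors. When the Gauss-Newton factor for (1.1) is less than one, neither version has a larger factor.

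Liu and Yuan [7] observed that first derivatives of $y$ and $\Phi$ determine every block of $\nabla^2\psi$ except $\psi_{bb}$. From the known blocks they built two symmetric approximations $H^{(1)}$ and $H^{(2)}$. The resulting *unseparated* iterations, which keep $a$ as an independent variable, have the same factors as the two versions of variable projection. Related equivalences were obtained by Shearer and Gilbert [14]. Chen et al. [2] gave further local estimates, and a secant correction for large residuals.

These results compare particular methods. They do not say whether another use of the same information could be faster. We answer this question for the classes of methods and problems defined in Section 2.1. Each variable receives a number $\kappa_j\ge1$ that measures the uncertainty of the Hessian, with $\kappa_j=1$ for the linear variables. In the notation of the abstract, we prove the following.

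1. The best $K$ equals $\max_j\sqrt{\kappa_j\kappa_{n+1-j}}$ up to absolute constants. For methods that eliminate $a$, the same formula holds with $q$ in place of $n$. Elimination can therefore square the order of the iteration count.
2. If a step may multiply $\psi(x)-\psi(x^*)$ by at most $\tau^2$ near the solution $x^*$, where $\tau\ge1$, then $\kappa_1\le1+2K+(\tau-1)(K+1)^2/2$. For $p\ge q$ we give a nearly matching method. The algorithms of [7] accept only decreasing steps. Under that rule, a stationary iteration gains essentially at most a factor of two over the best symmetric approximation.

The closest earlier work concerns quadratics with Hessian in a scalar interval $\ell I\preceq G\preceq uI$. Polyak's heavy-ball method [9] attains $K=\sqrt{u/\ell}$. Its optimality in various classes of linear recursions was proved by Sarlette [13] and, through Tannenbaum's gain margin theory, in [15, 16]; see also [1]. Our auxiliary bound $K\ge\sqrt{\kappa_1}$ is a version of those results, and Algorithm 2.2 is the heavy-ball method with the momentum stored in $a$. Acceleration by a skew-symmetric term, for a known Hessian in continuous time, is studied in [6]. Transient growth of particular accelerated methods is estimated in [8]. To our knowledge, the pairing formula for general matrix intervals and the bound in item 2 are new.

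Section 2 sets up the framework and describes two methods. Section 3 contains the main theorems and their proofs. Examples follow in Section 4, and the last section discusses the scope of the results.

## 2. A Framework for One-Point Methods

### 2.1. General one-point methods

The *datum* at $x=(a,b)$ is

$$D(x)=\big(x,\ y(b),\ \Phi(b),\ y'(b),\ \Phi'(b)\big),$$

regarded as a point of a Euclidean space. It determines the residual $\varphi$, the Jacobian $J=(\varphi_a,\varphi_b)$, the gradient $g=J^T\varphi$, and the $p\times q$ matrix $B$ with entries $\varphi^T\partial^2\varphi/\partial a_i\partial b_j$.

Throughout, we fix $0<\rho<1$ and a datum $D^*$ at a point $x^*$ such that

$$g=0,\qquad\varphi\ne0,\qquad\operatorname{rank}J=n. \tag{2.1}$$

Let $\mathcal P$ be the class of problems (1.1) with $D(x^*)=D^*$ and

$$\operatorname{spr}\big(I-(J^TJ)^{-1}\nabla^2\psi(x^*)\big)\le\rho. \tag{2.2}$$

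We assume that $\mathcal P$ is not empty. Condition (2.2) bounds the Gauss-Newton factor and implies $\nabla^2\psi(x^*)\succ0$.

A *one-point method* is an iteration $x^+=F(D(x))$, where $F$ is continuously differentiable near $D^*$ and $F(D)=x$ whenever $g(D)=0$. The map $F$ may be tuned to $\mathcal P$. A *separated method* is defined in the same way, except that $a$ is removed from the datum and the output, and $g$ is replaced by the gradient of $\min_a\psi(a,b)$.

With unit steps, Gauss-Newton and the two iterations of [7] are one-point methods. The iterations of [4, 5] are separated methods.

**Lemma 2.1.** *For every one-point method there is a real matrix $M$, the same for all problems in $\mathcal P$, such that the Jacobian of the iteration at $x^*$ is $I-M\nabla^2\psi(x^*)$. Every real $n\times n$ matrix $M$ occurs. The same holds for separated methods, with $q\times q$ matrices and the Hessian of $\min_a\psi(a,b)$.*

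*Proof.* Changing the entry $y$ of $D^*$ by $Ju$ changes $g$ by $J^TJu$. Hence $g'(D^*)$ is onto, and $\{g=0\}$ is locally a manifold with tangent space $\ker g'(D^*)$. The map $D\mapsto F(D)-x$ vanishes on this manifold, so its derivative at $D^*$ is $-Mg'(D^*)$ for some $M$. The chain rule and $g(D(x))=\nabla\psi(x)$ give the Jacobian. Conversely, take $F=x-Mg$.

For separated methods the gradient is $\varphi_b^T\varphi$, evaluated at $a=\Phi^+y$. Let $\Pi$ be the orthogonal projector onto $\ker\Phi^T$. Changing $y$ by $\Pi\varphi_bu$ leaves $a$ unchanged and changes this gradient by $\varphi_b^T\Pi\varphi_bu$. The matrix $\varphi_b^T\Pi\varphi_b$ is nonsingular by (2.1), so the same argument applies. □

Let $r$ be the supremum over $\mathcal P$ of the convergence factor of a method. We define its *cost* by

$$K=\frac{1+r}{1-r}\qquad(K=\infty\text{ if }r\ge1).$$

Since $-\ln r=2/K+O(K^{-3})$, a large $K$ corresponds asymptotically to about $K/2$ iterations for each reduction of the error by the factor $e$.

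### 2.2. The Hessians compatible with the datum

Take the thin QR factorization, with positive diagonal in $R$, and put

$$J=(Q_1,Q_2)R,\qquad R=\begin{pmatrix}R_1&R_{12}\\0&R_2\end{pmatrix},\qquad C=R_1^{-T}BR_2^{-1}. \tag{2.3}$$

The matrix $C$ is a normalized form of the correction $\varphi_C$ in [7]. Define

$$L=(1-\rho)(I+C^TC/\rho),\qquad U=(1+\rho)(I-C^TC/\rho). \tag{2.4}$$

Let $\sigma_1^2\le\dots\le\sigma_q^2$ be the eigenvalues of $C^TC$ at $D^*$, and set

$$\kappa_j=\frac{1+\rho}{1-\rho}\cdot\frac{\rho-\sigma_j^2}{\rho+\sigma_j^2}\quad(j\le q),\qquad\kappa_j=1\quad(q<j\le n). \tag{2.5}$$

The computation in the next lemma is a case of the classical description of norm-preserving completions [3].

**Lemma 2.2.** *We have $\|C\|\le\rho$, and hence $\kappa_1\ge\dots\ge\kappa_n\ge1$. Put $(z_1,z_2)=R(x-x^*)$, $v=z_1+Cz_2$ and $w=z_2$. In the coordinates $(v,w)$, the Hessians at $x^*$ of the problems in $\mathcal P$ are exactly the matrices*

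$$\operatorname{diag}(I_p,Z),\qquad L\preceq Z\preceq U. \tag{2.6}$$

*Proof.* Let $\varphi^*$ be the residual at $x^*$, and let $A$ be symmetric. Adding

$$\varphi^*\,\frac{(b-b^*)^TA(b-b^*)}{2\|\varphi^*\|^2} \tag{2.7}$$

to $y(b)$ preserves $D^*$ and adds $A$ to $\psi_{bb}(x^*)$. So, in the coordinates $z$, the Hessians compatible with $D^*$ are

$$I+\begin{pmatrix}0&C\\C^T&W\end{pmatrix},\qquad W=W^T\text{ arbitrary}.$$

Condition (2.2) says that the second term has norm at most $\rho$. By Schur complements, this is equivalent to $\rho I\pm W\succeq C^TC/\rho$. These two inequalities have a solution exactly when $\|C\|\le\rho$. In the coordinates $(v,w)$ the Hessian is $\operatorname{diag}(I,Z)$ with $Z=I+W-C^TC$, and the inequalities become $L\preceq Z\preceq U$. □

If $y$ is required to be constant and $a^*\ne0$, we can instead subtract from $\Phi(b)$ the product of (2.7) and $a^{*T}/\|a^*\|^2$. Thus the results below also hold within the class of pure data fitting problems.

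The set (2.6) is the whole interval between $\operatorname{diag}(I,L)$ and $\operatorname{diag}(I,U)$. A linear change of variables replaces the Hessian $G$ and the matrix $M$ by $T^TGT$ and $T^{-1}MT^{-T}$, and preserves the spectrum of $MG$. By simultaneous diagonalization we may therefore use *normal coordinates*, in which the set of Hessians is

$$\mathcal G=\{G=G^T:\ S^{-1}\preceq G\preceq S\},\qquad S=\operatorname{diag}(s_1,\dots,s_n),\quad s_j=\sqrt{\kappa_j}. \tag{2.8}$$

Any interval $G_-\preceq G\preceq G_+$ with $G_-\succ0$ can be put in this form, with $\kappa_j$ the eigenvalues of $G_-^{-1}G_+$. For separated methods the relevant Hessian is $Z$, which gives (2.8) with $q$ in place of $n$.

If $M$ is symmetric and $r<1$, then $(1-r)M^{-1}\preceq G\preceq(1+r)M^{-1}$ on $\mathcal G$. Comparing the $(1,1)$ entries for $G=S^{\pm1}$ gives the familiar bound

$$K\ge\kappa_1\qquad\text{for symmetric }M. \tag{2.9}$$

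Equality holds for $M^{-1}=(S+S^{-1})/2$. The bound applies to all the iterations named in Section 2.1, so any improvement on it must give up symmetry.

### 2.3. Methods based on nonsymmetric approximations

Our first method couples the most uncertain direction with the least uncertain one, the second with the second last, and so on. Put

$$P_n=\max_{1\le j\le n}\sqrt{\kappa_j\kappa_{n+1-j}}. \tag{2.10}$$

**Algorithm 2.1. (Paired Method, in normal coordinates)**

*Step 1.* For each pair $j<l=n+1-j$, let $H$ act on the coordinates $(j,l)$ as the rotation

$$\begin{pmatrix}h&\sqrt{1-h^2}\\-\sqrt{1-h^2}&h\end{pmatrix},\qquad h=\frac{2\sqrt{s_js_l}}{s_j+s_l}. \tag{2.11}$$

If $n$ is odd, let $H$ fix the middle coordinate.

*Step 2.* Iterate $x_{k+1}=x_k-P_n^{-1/2}H^{-1}\nabla\psi(x_k)$.

If $p\ge q$, every nonlinear variable can be paired with a linear one. This gives a method whose matrices are computed at the current point. Let $E$ consist of the first $q$ columns of $I_p$.

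**Algorithm 2.2. (Unseparated Method for $p\ge q$)**

*Step 1.* Choose $x_0$ and $K\ge1$. Put $\beta=(K-1)/(K+1)$ and $k=0$.

*Step 2.* Evaluate (2.3) and $L$ at $x_k$. Put $g_v=Q_1^T\varphi$ and $g_u=L^{-1/2}(Q_2^T\varphi-C^Tg_v)$.

*Step 3.* Compute

$$d_u=-(1-\beta)^2g_u+\beta(1-\beta)E^Tg_v,\qquad d_v=-\beta(1-\beta)Eg_u-(1-\beta^2)g_v.$$

*Step 4.* Put $d_w=L^{-1/2}d_u$ and solve $Rd=(d_v-Cd_w,\ d_w)$. Set $x_{k+1}=x_k+d$, increase $k$, and return to Step 2.

Both algorithms are one-point methods. Theorem 3.3 will show that the parameter $K$ is the cost of Algorithm 2.2 whenever $K\ge\sqrt{\kappa_1}$. The choice $K=\sqrt{(1+\rho)/(1-\rho)}$ always satisfies this condition and requires only $\rho$.

## 3. Convergence Analysis

Our lower bounds use the following matrix form of the Bernstein-Walsh inequality (compare [10]).

**Lemma 3.1.** *Let $A_0,A_1$ be real $n\times n$ matrices with $\operatorname{spr}(A_0+tA_1)\le r$ for $-1\le t\le1$. Then $\operatorname{spr}(A_1)\le2r$, and*

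$$\operatorname{spr}(A_0+tA_1)\le r\big(t+\sqrt{t^2-1}\big)\qquad(t\ge1).$$

*Proof.* We use two inequalities of Chebyshev [11]. If a real polynomial of degree at most $k\ge1$ is bounded by $1$ in modulus on $[-1,1]$, then its coefficient of $t^k$ has modulus at most $2^{k-1}$. Its modulus at $t\ge1$ is at most $(t+\sqrt{t^2-1})^k$.

Apply these to $\operatorname{tr}[(A_0+tA_1)^k]$, which is bounded by $nr^k$ on $[-1,1]$ and has $\operatorname{tr}A_1^k$ as its coefficient of $t^k$. Then use $\operatorname{spr}(X)=\limsup_k|\operatorname{tr}X^k|^{1/k}$. This formula holds because $\sum_k\zeta^k\operatorname{tr}X^k=\sum_i(1-\lambda_i\zeta)^{-1}$ has a pole at the reciprocal of every nonzero eigenvalue $\lambda_i$ of $X$. □

### 3.1. The best asymptotic rate

**Theorem 3.1.** *Let $\kappa_1\ge\dots\ge\kappa_n\ge1$ be arbitrary, and define $\mathcal G$ and $P_n$ by (2.8) and (2.10). For a real matrix $M$, let $r=\max_{G\in\mathcal G}\operatorname{spr}(I-MG)$, and let $K$ be the corresponding cost.*

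*(i) For every $M$, we have $K\ge\sqrt{\kappa_1}$ and $K\ge P_n/5$.*

*(ii) For the matrix $M=P_n^{-1/2}H^{-1}$ of Algorithm 2.1, we have $r^2\le1-1/P_n$ and $K\le4P_n$.*

*Proof of (i).* We may assume $r<1$, so $M$ is nonsingular. The set $\mathcal G$ is closed under inversion. The map $\lambda\mapsto(1-r^2)/\lambda$ preserves the disc $|1-\lambda|\le r$. Since the eigenvalues of $M^{-1}G$ are the reciprocals of those of $MG^{-1}$, we get

$$\operatorname{spr}(I-\widetilde MG)\le r\quad(G\in\mathcal G),\qquad\text{where }\widetilde M=(1-r^2)M^{-1}. \tag{3.1}$$

Put $\Delta=(S-S^{-1})/2=\operatorname{diag}(\delta_1,\dots,\delta_n)$, so that $\delta_1\ge\dots\ge\delta_n\ge0$. For symmetric $X$ with $\|X\|\le1$, the matrices

$$G_t=\tfrac12(S+S^{-1})-t\,\Delta^{1/2}X\Delta^{1/2}$$

belong to $\mathcal G$ when $|t|\le1$.

If $\kappa_1>1$, take $X=e_1e_1^T$ and $t=(\kappa_1+1)/(\kappa_1-1)$. Then $G_t$ is singular, so $I-MG_t$ has the eigenvalue $1$. Lemma 3.1 gives $1\le r(s_1+1)/(s_1-1)$, that is,

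$$K\ge s_1. \tag{3.2}$$

This is trivially true also for $\kappa_1=1$.

Next put $N=\Delta^{1/2}M\Delta^{1/2}$. Lemma 3.1 gives

$$\operatorname{spr}(XN)=\operatorname{spr}(M\Delta^{1/2}X\Delta^{1/2})\le2r.$$

Choose unit vectors with $Nu=\|N\|v$, and a symmetric orthogonal $X$ with $Xv=u$. Then $\|N\|$ is an eigenvalue of $XN$. By (3.1) the same argument applies to $\widetilde M$. Hence

$$\|\Delta^{1/2}M\Delta^{1/2}\|\le2r,\qquad\|\Delta^{1/2}M^{-1}\Delta^{1/2}\|\le\frac{2r}{1-r^2}. \tag{3.3}$$

Fix $j$, put $l=n+1-j$, and suppose $\delta_j\delta_l>0$. Since $j+l>n$, there are nonzero vectors

$$u\in\operatorname{span}(e_1,\dots,e_j),\qquad w\in\operatorname{span}(e_1,\dots,e_l),\qquad w=Mu.$$

We can write $u=\Delta^{1/2}u'$ with $\|u'\|\le\delta_j^{-1/2}\|u\|$, and similarly for $w$. So (3.3) yields

$$\delta_l^{1/2}\|w\|\le\|\Delta^{1/2}Mu\|\le2r\,\delta_j^{-1/2}\|u\|,$$

$$\delta_j^{1/2}\|u\|\le\|\Delta^{1/2}M^{-1}w\|\le\frac{2r}{1-r^2}\,\delta_l^{-1/2}\|w\|.$$

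Multiplying these inequalities, we obtain

$$\delta_j\delta_l\le\frac{4r^2}{1-r^2}=K-2+\frac1K,$$

which also holds if $\delta_j\delta_l=0$. By (3.2), $s_j/s_l\in[1/K,K]$. Therefore

$$4\delta_j\delta_l\ge s_js_l-\frac{s_j}{s_l}-\frac{s_l}{s_j}\ge s_js_l-K-\frac1K.$$

It follows that $s_js_l\le5K-8+5/K\le5K$ for every $j$. □

*Proof of (ii).* The matrix $G$ may couple different pairs, so the pairs cannot be analyzed independently. We will find one scalar multiplier that works for all of them.

Fix $c>\sqrt{P_n}$ and put $\gamma=(c+1/c)/2$. Define a diagonal matrix $\widehat S$ as follows. On the pair $(j,l)$ it is $\operatorname{diag}(c/\eta,\,c\eta)$ with $\eta=\sqrt{s_l/s_j}$, and on a middle coordinate it is $c$. Then $\widehat S\succ S\succeq I$. In particular $1/c<\eta\le1$, and $V=\widehat S-\widehat S^{-1}$ is positive definite. In (2.11) we have $h=2/(\eta+1/\eta)$.

Let $G\in\mathcal G$ and $Gz=\lambda Hz$ with $0\ne z\in\mathbb C^n$. Since $z^*Gz>0$ and $\operatorname{Re}z^*Hz>0$, the number $\alpha=\operatorname{Re}\lambda$ is positive. We claim that

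$$(1+|\lambda|)^2\le4\gamma\alpha. \tag{3.4}$$

Define

$$\Omega=(\widehat S^{-1}-\lambda H)^*\,V^{-1}\,(\widehat S-\lambda H),\qquad\xi=(1/c-\lambda)(c-\bar\lambda).$$

The matrix $Y=G-\widehat S^{-1}$ satisfies $0\preceq Y\preceq V$, and so $YV^{-1}Y\preceq Y$. Consequently

$$z^*\Omega z=-z^*(Y-YV^{-1}Y)z\quad\text{is real and nonpositive}. \tag{3.5}$$

Suppose that (3.4) fails. Then

$$\operatorname{Re}\xi=1+|\lambda|^2-2\gamma\alpha>2(\gamma\alpha-|\lambda|). \tag{3.6}$$

Also $\operatorname{Re}\xi\ge2(|\lambda|-\gamma\alpha)$, so $\operatorname{Re}\xi>0$. For a matrix $A$, write $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$. We show that $\operatorname{Re}(\xi\Omega)\succ0$, which contradicts (3.5).

The matrix $\Omega$ is block diagonal with respect to the pairs. On a middle coordinate, $\xi\Omega=|\xi|^2/(c-1/c)>0$. Now restrict all matrices to one pair. From $h(\eta+1/\eta)=2$ we get

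$$\det(\widehat S-\lambda H)=(c-\lambda)^2,\qquad\det(\widehat S^{-1}-\lambda H)=(1/c-\lambda)^2,$$

$$\det V=4(\gamma^2-h^{-2})>0.$$

Thus $\det\Omega=\bar\xi^{\,2}/\det V$ and $h>1/\gamma$.

Since $\widehat S=V+\widehat S^{-1}$, the matrix $\Omega$ differs from $-(\lambda H)^*$ by a Hermitian matrix. So $\operatorname{Im}\Omega=\operatorname{Im}(\lambda H)$. The rotation $H$ is normal with eigenvalues $h\pm i\sqrt{1-h^2}$, whence

$$\det\operatorname{Im}\Omega=h^2|\lambda|^2-\alpha^2.$$

On $2\times2$ matrices the determinant is a quadratic form. Expanding it gives

$$\det\operatorname{Re}(\xi\Omega)=|\xi|^2\det\operatorname{Im}\Omega+\tfrac12\operatorname{Re}\big[(\xi^2+|\xi|^2)\det\Omega\big].$$

Substituting the values above, we find

$$\frac{\det V}{|\xi|^2}\det\operatorname{Re}(\xi\Omega)=(\operatorname{Re}\xi)^2-4(\gamma^2-h^{-2})(\alpha^2-h^2|\lambda|^2). \tag{3.7}$$

If $\gamma\alpha\le|\lambda|$, then $\alpha<h|\lambda|$, and (3.7) is positive. If $\gamma\alpha>|\lambda|$, it is positive by (3.6) and the identity

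$$(\gamma^2-h^{-2})(\alpha^2-h^2|\lambda|^2)=(\gamma\alpha-|\lambda|)^2-(\gamma h|\lambda|-\alpha/h)^2.$$

With $c$ and $\lambda$ fixed, this argument shows that the block $\operatorname{Re}(\xi\Omega)$ is nonsingular for every $\eta\in(1/c,1]$. At $\eta=1$ it equals $|\xi|^2(c-1/c)^{-1}I$. By continuity it is positive definite on the whole interval. This proves (3.4).

The matrix $H$ does not depend on $c$, so (3.4) remains true for $c=\sqrt{P_n}\ge1$. Since $|\lambda|\ge\alpha$, we obtain

$$1+|\lambda|^2\le(4\gamma-2)\alpha\le2c\alpha.$$

This gives $|1-\lambda/c|^2\le1-1/c^2$. Hence $r^2\le1-1/P_n$, and $K=(1+r)^2/(1-r^2)\le4P_n$. □

Lemmas 2.1 and 2.2 translate the theorem to problem (1.1).

**Corollary 3.1.** *On the class $\mathcal P$, the infimum of the cost over all one-point methods lies in $[P_n/5,\,4P_n]$. The infimum over all separated methods lies in $[P_q/5,\,4P_q]$, where*

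$$P_q=\max_{1\le j\le q}\sqrt{\kappa_j\kappa_{q+1-j}}.$$

### 3.2. The rate of descent methods

Let $\tau\ge1$. We say that a one-point method has *growth at most $\tau$* if, for every problem in $\mathcal P$,

$$\limsup_{x\to x^*}\frac{\psi(x^+)-\psi(x^*)}{\psi(x)-\psi(x^*)}\le\tau^2.$$

By Taylor's formula, this is equivalent to

$$\|I-G^{1/2}MG^{1/2}\|\le\tau\qquad(G\in\mathcal G). \tag{3.8}$$

A *descent method* is a one-point method such that, on each problem in $\mathcal P$, we have $\psi(x^+)\le\psi(x)$ for all $x$ near $x^*$. It has growth at most $1$.

**Theorem 3.2.** *Every one-point method with finite cost $K$ and growth at most $\tau$ on $\mathcal P$ satisfies*

$$\kappa_1\le1+2K+\tfrac12(\tau-1)(K+1)^2. \tag{3.9}$$

*In particular, every descent method has $K\ge(\kappa_1-1)/2$.*

*Proof.* We may assume $\kappa_1>1$. Then $0<r<1$ by (3.2). Put $T=I-S^{1/2}MS^{1/2}$, so that $\|T\|\le\tau$. Fix $\mu>\tau$ and let $w=(\mu I-T)^{-1}e_1$. Squaring the inequality

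$$\|\mu w-e_1\|=\|Tw\|\le\mu\|w\|$$

gives $w_1\ge1/(2\mu)$. Hence

$$0<\theta:=\frac1{(\mu-1)w_1}\le\frac{2\mu}{\mu-1}. \tag{3.10}$$

By the definitions of $w$ and $\theta$,

$$(I-\theta e_1e_1^T)w=w-\frac{(\mu I-T)w}{\mu-1}=-\frac{(I-T)w}{\mu-1}. \tag{3.11}$$

Consider the matrices

$$W_t=S^{-1}-(t-1)\delta_1e_1e_1^T,\qquad\delta_1=(s_1-1/s_1)/2.$$

They belong to $\mathcal G$ for $|t|\le1$. For $t=1+2\theta/(\kappa_1-1)$ we have

$$M^{-1}W_t=S^{1/2}(I-T)^{-1}(I-\theta e_1e_1^T)S^{-1/2}.$$

By (3.11), this matrix has the eigenvalue $-1/(\mu-1)$. Thus $I-\widetilde MW_t$ has the eigenvalue $(\mu-r^2)/(\mu-1)$. From (3.1) and Lemma 3.1,

$$1<\omega:=\frac{\mu-r^2}{r(\mu-1)}\le t+\sqrt{t^2-1}.$$

Solving for $t$ and using $(\mu+r)^2\ge4\mu r$, we get

$$\frac{2\theta}{\kappa_1-1}=t-1\ge\frac{(\omega-1)^2}{2\omega}=\frac{(1-r)^2(\mu+r)^2}{2r(\mu-1)(\mu-r^2)}\ge\frac{2\mu(1-r)^2}{(\mu-1)(\mu-r^2)}.$$

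Together with (3.10), this gives

$$\kappa_1-1\le\frac{2(\mu-r^2)}{(1-r)^2}=2K+\tfrac12(\mu-1)(K+1)^2.$$

Letting $\mu\downarrow\tau$ completes the proof. □

**Theorem 3.3.** *Let $p\ge q$ and $K\ge\sqrt{\kappa_1}$. On every problem in $\mathcal P$, Algorithm 2.2 has convergence factor $\beta=(K-1)/(K+1)$. For $\tau\ge1$, it has growth at most $\tau$ if*

$$\kappa_1\le2K+\tfrac14\big(1+\beta^2/\tau\big)(\tau-1)(K+1)^2. \tag{3.12}$$

*It is a descent method if $\kappa_1<2K$.*

*Proof.* The step has the form $-M(D)g(D)$ with $M$ smooth, so only $M(D^*)$ enters the Jacobian at $x^*$. Use the coordinates $v$ and $u=L^{1/2}w$, with $v,w$ as in Lemma 2.2. With the matrices frozen at $D^*$, the vector $(g_v,g_u)$ is the gradient in these coordinates, and $(d_v,d_u)$ is the step. The Hessian is $\operatorname{diag}(I,\widehat Z)$, where $\widehat Z=L^{-1/2}ZL^{-1/2}$ has its eigenvalues in $[1,\kappa_1]$.

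The linearized iteration multiplies the part of $v$ orthogonal to the range of $E$ by $\beta^2$. The rest splits along an orthonormal eigenbasis of $\widehat Z$. For an eigenvector $f$ with eigenvalue $\zeta$, take the coordinates $(\sqrt\zeta f^Tu,\ f^TE^Tv)$. They are orthonormal for the norm defined by the Hessian, and in them the iteration matrix is

$$T_\zeta=\begin{pmatrix}1-(1-\beta)^2\zeta&\beta(1-\beta)\sqrt\zeta\\-\beta(1-\beta)\sqrt\zeta&\beta^2\end{pmatrix}.$$

Its determinant is $\beta^2$. Its trace lies in $[-2\beta,2\beta]$, because $1\le\zeta\le K^2$. So both eigenvalues have modulus $\beta$.

The two singular values of $T_\zeta$ have product $\beta^2$ and difference

$$\big(\|T_\zeta\|_F^2-2\det T_\zeta\big)^{1/2}=(1-\beta)^2|K-\zeta|.$$

Hence $\|T_\zeta\|\le\tau$ exactly when

$$(1-\beta)^2|K-\zeta|\le\tau-\beta^2/\tau=(1-\beta)^2K+(\tau-1)(1+\beta^2/\tau).$$

This always holds for $\zeta\le K$. For $K<\zeta\le\kappa_1$ it follows from (3.12), since $1-\beta=2/(K+1)$.

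If $\kappa_1<2K$, the inequality is strict with $\tau=1$. Then every $\|T_\zeta\|<1$, and $\psi$ decreases near $x^*$. □

The ratio of the right-hand sides of (3.9) and (3.12) tends to $1$ as $K\to\infty$ and $\tau\to1$, in any manner.

**Corollary 3.2.** *Let $p\ge q$. On the class $\mathcal P$ the following hold.*

*(i) The least cost of a one-point method is exactly $\sqrt{\kappa_1}$.*

*(ii) The infimum of the cost over descent methods lies between $\max\{\sqrt{\kappa_1},(\kappa_1-1)/2\}$ and $\max\{\sqrt{\kappa_1},\kappa_1/2\}$.*

*(iii) Let $1<\tau\le2$ and $\Lambda=\min\{\kappa_1,\sqrt{\kappa_1/(\tau-1)}\}$. The infimum of the cost over methods with growth at most $\tau$ lies in $[\Lambda/6,\,2\Lambda]$.*

*Proof.* Parts (i) and (ii) follow from (3.2) and Theorems 3.2 and 3.3. For (iii), inequality (3.9) gives $\kappa_1\le3K+2(\tau-1)K^2$. One of these two terms is at least $\kappa_1/2$, so $K\ge\Lambda/6$. Conversely, $K=2\Lambda$ satisfies both $K\ge\sqrt{\kappa_1}$ and (3.12). □

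## 4. Examples

Put $\kappa=(1+\rho)/(1-\rho)$. Every $p\times q$ matrix $C$ with $\|C\|\le\rho$ occurs, as is shown by $\varphi(a,b)=(a,\ b,\ 1+a^TCb)$ at $x^*=0$. As $\sigma_j$ increases from $0$ to $\rho$, the number $\kappa_j$ decreases from $\kappa$ to $1$.

**Example 1. (Disjoint parameters)** Suppose that $y$ is constant, each $b_l$ enters only one column of $\Phi$, and all $a_i^*$ are nonzero. If $b_l$ enters column $i$, then $\partial\psi/\partial b_l=a_iB_{il}$, and the other entries in column $l$ of $B$ vanish. So $C=0$ at $x^*$, and $\kappa_1=\dots=\kappa_q=\kappa$.

No separated method has $r<\rho$ here. Indeed, taking $Z=(1\pm\rho)I$ shows that each eigenvalue $\nu$ of $M$ satisfies $|1-(1\pm\rho)\nu|\le r$, and this forces $r\ge\rho$. If $p\ge q$, Algorithm 2.2 attains $r=\rho/(1+\sqrt{1-\rho^2})$. For $\rho=0.99$ this is about $0.868$, which reduces the worst-case asymptotic iteration count about fourteenfold. If $p<q$, then $P_n=\kappa$, and every one-point method has $K\ge\kappa/5$.

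Both test models of [7] have disjoint parameters. The exponential model has $(p,q)=(3,2)$ and the fractional model has $(p,q)=(6,8)$, so they lie on opposite sides of this threshold. The lower bounds refer to all problems that share their data, whatever the functional form.

**Example 2. (Intermediate orders)** Let $q=2p$ and $0\le t\le1$. Choose $C$ so that $\kappa_j=\kappa$ for $j\le p$ and $\kappa_j=\kappa^t$ for $p<j\le2p$. Then

$$P_q=\kappa^{(1+t)/2},\qquad P_n=\kappa^{\max\{1/2,\,t\}}.$$

Every exponent in $[1/2,1]$ is thus optimal for some data. For $0<t<1$, the best symmetric, separated and unseparated methods have three different orders of cost as $\rho\to1$.

**Example 3. (Few linear variables)** Since $\operatorname{rank}C\le p$, we have $\kappa_j=\kappa$ for $j\le q-p$. If $q>3p$, this covers more than half of the $n$ indices, so $P_n=\kappa$ for every $C$. The threshold $3p$ is exact: if $q=3p$ and $CC^T=\rho^2I$, then $P_n=\sqrt\kappa$.

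Table 4.1: Best cost. The last two columns hold up to a factor in $[1/5,4]$.

| Data | Symmetric $M$ | Separated | Unseparated |
|---|---|---|---|
| $C=0$, $p\ge q$ | $\kappa$ | $\kappa$ | $\kappa^{1/2}$ |
| $C=0$, $p<q$ | $\kappa$ | $\kappa$ | $\kappa$ |
| Example 2 | $\kappa$ | $\kappa^{(1+t)/2}$ | $\kappa^{\max\{1/2,t\}}$ |
| $q=3p$, $CC^T=\rho^2I$ | $\kappa$ | $\kappa$ | $\kappa^{1/2}$ |
| $q>3p$, any $C$ | $\kappa$ | $\kappa$ | $\kappa$ |

## 5. Discussions

In the worst case, an unseparated iteration can be much faster than variable projection, and the number $P_n$ says by how much. A gain in order requires both a nonsymmetric Hessian approximation and steps that may increase the objective.

Linear equality constraints $A_1a+A_2b=f$ need no separate treatment, even when they couple $a$ and $b$. Choose a basis of the feasible directions that extends a basis of $\ker A_1\times\{0\}$. The reduced problem again has the form (1.1), with $p-\operatorname{rank}A_1$ linear variables. The results apply to it whenever it satisfies (2.1) and (2.2). Curved constraints are not treated here.

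All our results are local worst-case statements, and both algorithms need the bound $\rho$. Algorithm 2.1 is built from the datum $D^*$ and serves to show that the lower bound has the right order. On an easy member of $\mathcal P$, either algorithm may be slower than variable projection. The lower bounds do not cover secant updates, or step lengths and damping parameters that keep changing near the solution.

We do not know the best constants that can replace $1/5$ and $4$ in Theorem 3.1. The best cost under a growth bound when $p<q$ also remains open.

## References

[1] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, On lower and upper bounds for smooth and strongly convex optimization problems, arXiv:1503.06833.

[2] G. Chen, P. Xue, M. Gan, J. Chen, W. Guo and C.L.P. Chen, Variable projection algorithms: theoretical insights and a novel approach for problems with large residual, arXiv:2402.13865.

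[3] C. Davis, W.M. Kahan and H.F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, *SIAM J. Numer. Anal.*, **19** (1982), 445-469.

[4] G.H. Golub and V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, *SIAM J. Numer. Anal.*, **10** (1973), 413-432.

[5] L. Kaufman, A variable projection method for solving separable nonlinear least squares problems, *BIT*, **15** (1975), 49-57.

[6] T. Lelièvre, F. Nier and G.A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, arXiv:1212.0876.

[7] X. Liu and Y. Yuan, On the separable nonlinear least squares problems, *J. Comput. Math.*, **26** (2008), 390-403.

[8] H. Mohammadi, S. Samuelson and M.R. Jovanović, Transient growth of accelerated optimization algorithms, arXiv:2103.08017.

[9] B.T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4**:5 (1964), 1-17.

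[10] T. Ransford, Potential Theory in the Complex Plane, *Cambridge University Press*, 1995.

[11] T.J. Rivlin, Chebyshev Polynomials, 2nd ed., *Wiley, New York*, 1990.

[12] A. Ruhe and P.Å. Wedin, Algorithms for separable nonlinear least squares problems, *SIAM Rev.*, **22** (1980), 318-337.

[13] A. Sarlette, Adding a single state memory optimally accelerates symmetric linear maps, arXiv:1412.0402.

[14] P. Shearer and A.C. Gilbert, A generalization of variable elimination for separable inverse problems beyond least squares, arXiv:1302.0441.

[15] V. Ugrinovskii, I.R. Petersen and I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, arXiv:2305.06593.

[16] W. Wu, J. Chen, M.R. Jovanović and T.T. Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882.
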